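\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Nonparametric Quantile Regressions for Panel Data:\\ Oracle Estimation and the Exact Limit on $N$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantile partial effects in panels whose conditional quantile is an unknown function of $d$ regressors plus an individual effect. Chen (2019) proved that a local linear estimator is asymptotically normal when $N\ll T^{2/(d+4)}$. We estimate the individual effects from the whole support of the regressors and localize only afterwards. The resulting estimator needs only convex minimization. Under the same smoothness conditions, it is equivalent to the oracle that knows the individual effects whenever $N\ll T^{1+d/3}$. It has no asymptotic incidental-parameter bias, in the interior or at the boundary, and the expected number of observations per individual in the kernel window may tend to zero. The exponent $1+d/3$ is the best possible, because the minimax rate is $(NT)^{-2/(d+6)}+(T\log T)^{-2/3}$. More generally, if the error distribution function has $s$ derivatives that are H\"older of order $\gamma$ in the regressors, the second term is $(T\log T)^{-s/(3-\gamma)}$. A reweighted version of the estimator attains this rate.

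\vspace{0.2cm}
\noindent\textbf{Keywords}: Fixed effects, local linear quantile regression, oracle property, minimax rate.

\noindent\textbf{JEL codes}: C14, C21, C23.
\end{abstract}

\section{Introduction}

Consider a panel with an outcome $Y_{it}$, regressors $X_{it}\in\X\subset\mathbb{R}^d$ and an unobserved individual characteristic $\alpha_i$, in which the conditional $\tau$-quantile is
\begin{equation}\label{model}
\mathsf{Q}_{Y_{it}}[\tau\mid X_{it}=x,\alpha_i=a]=q_\tau(x)+\lambda_\tau(a),\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
Neither function on the right is specified. We want to estimate the gradient $\beta_\tau(x)=\partial q_\tau(x)/\partial x$, known as the \emph{quantile partial effect} (QPE). Suppose $q_\tau$ has three bounded derivatives. An oracle that knew the individual effects could pool all observations and estimate the QPE at an interior point at the rate $(NT)^{-2/(d+6)}$ of Stone (1980). We ask how large $N$ can be, relative to $T$, before not knowing the effects has a cost.

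Chen (2019) proposed a local linear quantile regression (LLQR) with one intercept per individual. Theorem 1 of that paper gives a normal limit when $N\ll T^{2/(d+4)}$. Theorem 2 treats a smoothed version (LLSQR) under stronger smoothness conditions and $N\asymp Th^d$, where $h$ is the bandwidth, and finds an incidental-parameter bias at boundary points. Both estimators learn each intercept from the roughly $Th^d$ observations of that individual in the kernel window. Both theorems exclude $N\asymp T$, and their ranges shrink as $d$ grows.

Our first result removes these restrictions. In \eqref{model} the individual effect does not depend on $x$, so it can be learned from the individual's entire time series once a pilot estimate of $q_\tau$ is available. We show that a local linear regression based on such estimates is equivalent to the oracle when $Nh^d\ll T$. This replaces the requirement $N^2\ll Th^d$ of the LLQR theory, and the limit distribution is unchanged.

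Our second result says how far any estimator can go. Let the conditional distribution function of the errors have $s\ge2$ bounded derivatives near zero, each H\"older of order $\gamma\in[0,1]$ in the regressors. Theorem 1 of Chen (2019) corresponds to $(s,\gamma)=(2,0)$. When $N$ grows at most polynomially in $T$, we prove that the minimax rate is
\begin{equation}\label{rate}
r_{NT}=(NT)^{-2/(d+6)}+(T\log T)^{-s/(3-\gamma)}.
\end{equation}
The oracle rate is therefore attainable if and only if $N=O(N^*)$, where
\begin{equation}\label{Nstar}
N^*=T^{-1}(T\log T)^{s(d+6)/(6-2\gamma)}.
\end{equation}
The table compares the ranges of $N$. Our estimator has two versions, which differ in a sequence of weights defined in Section 3. The last three rows give oracle equivalence for bandwidths up to and including the optimal order.

\begin{center}
\begin{tabular}{lll}
\hline
Estimator & Smoothness & Range of $N$\\
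\hline
LLQR (Chen 2019, Theorem 1) & $s=2$, $\gamma=0$ & $N\ll T^{2/(d+4)}$\\
LLSQR (Chen 2019, Theorem 2) & $s\ge7$, $\gamma=0$ & $N\asymp Th^d\ll T^{3/(d+3)}$\\
Simple weights & $s=2$, $\gamma=0$ & $N\ll T^{1+d/3}$\\
Simple weights & $s=2$, $\gamma=1$ & $N\ll T^{2+d/2}$\\
Corrected weights & any $s$, $\gamma$ & $N\ll N^*$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Other Related Literature}

For linear $q_\tau$, the fixed effects estimator of Koenker (2004) was analyzed by Kato, Galvao and Montes-Rojas (2012), and a smoothed version by Galvao and Kato (2016). Galvao, Gu and Volgushev (2020) obtained a centered limit under $N(\log T)^2/T\to0$. The strongest results we know are those of Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). They derive the bias of order $1/T$ of the unsmoothed estimator and allow $N=o(T^3)$ for sufficiently smooth densities. These papers concern a finite-dimensional slope. In a nonparametric model with latent groups, the series estimator of Zhang, Wang, Lian and Li (2021) has a centered limit under a condition stronger than $N^2\ll T$. Rosen (2012) and Khan and Tamer (2026) study identification with fixed $T$.

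Several of our tools are borrowed. Subtracting estimated effects before a pooled quantile regression is the idea of Canay (2011); see also Chen and Huo (2021). Those papers require the effects to be pure location shifts, and we do not. Horowitz and Lee (2005) obtained an oracle property in additive quantile models by following a series pilot with a local fit. We rotate subsamples as in Chernozhukov et al.\ (2018). Our pilot minimizes a rank dispersion in the sense of Jaeckel (1972). The representation of its expected score by beta distributions is due to Arellano, Higgins and Weidner (2026), who allow general rank weights, and to Chiang and Wu (2026). The corrected weights use unbiased estimation of an approximating polynomial, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Jiao, Venkat, Han and Weissman (2015). Band-limited kernels and oscillating alternatives come from the deconvolution literature (Carroll and Hall 1988; Fan 1991).

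\vspace{0.3cm}
\noindent\textbf{Structure of the Paper}

The model is set out in Section 2 and the estimators in Section 3. Section 4 states the two theorems, and Section 5 discusses their limits. The appendix proves both theorems.

\section{The Model and Some Examples}

We fix $\tau\in(0,1)$, drop it from the notation, and treat the numbers $\lambda_i=\lambda_\tau(\alpha_i)$ as unrestricted parameters. Then
\[
Y_{it}=q(X_{it})+\lambda_i+u_{it},\qquad F_i(0|z)=\tau\ \text{ for all }z\in\X,
\]
where $F_i(\cdot|z)$ is the distribution function of $u_{it}$ given $X_{it}=z$. Its density is $f_{u,i}(\cdot|z)$, and the density of $X_{it}$ is $f_{X,i}$. Both may vary with $i$. Moving a constant from $q$ to the $\lambda_i$ does not change $\beta(x)=\dot q(x)$.

Two examples illustrate the roles of $s$ and $\gamma$.

\medskip\noindent\emph{Example 1.} Let $Y_{it}=\mu(X_{it})+\alpha_i+[\sigma_1(X_{it})+\sigma_2(\alpha_i)]\epsilon_{it}$, where $\epsilon_{it}$ is independent of $(X_{it},\alpha_i)$ and has a smooth positive density. Then $q=\mu+\sigma_1\mathsf{Q}_\epsilon(\tau)$. If $\sigma_1$ is Lipschitz and the total scale is bounded away from zero and infinity, one may take $\gamma=1$ and any $s$. Our results then cover every polynomial growth rate of $N$.

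\medskip\noindent\emph{Example 2.} Given $X_{it}=z$, let $Y_{it}-\lambda_i$ have density proportional to $p_0(y)[1+a(z)\sin(\Lambda y)]$. Here $p_0$ is a normal density with $\tau$-quantile zero, $a$ is small and $\Lambda$ is large. The ripple moves the $\tau$-quantile by about $a(z)/\Lambda$. To determine the sign of this movement, one must locate $\lambda_i$ to within a fraction of the period $2\pi/\Lambda$. This example yields our lower bound.

\section{The Estimators}

After dropping at most two periods, write $T=3(n+1)$. Divide the periods into three folds $I_1,I_2,I_3$ of equal size, indexed modulo 3. The estimator uses weights $w_1,\dots,w_n$ on within-individual ranks. Each choice of weights has a resolution $\omega$.

\medskip\noindent\emph{Simple weights.} Put $w_k=\one\{k=\lceil\tau n\rceil\}$ and $\omega=n^{-1/2}$.

\medskip\noindent\emph{Corrected weights.} Let $\phi$ be a real even function whose Fourier transform is infinitely differentiable, equals one near the origin, and vanishes outside $[-1,1]$. For a small constant $\nu>0$, put
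\[
\omega=(\nu^2n\log n)^{-1/2},\qquad \phi_\omega(y)=\omega^{-1}\phi\big((y-\tau)/\omega\big).
\]
Let $\mathsf P$ be the Taylor polynomial of $\phi_\omega$ at $\tau$ of degree $n-1$. The $\mathrm{Beta}(k,n+1-k)$ densities $\mathsf b_k$, $1\le k\le n$, are a basis for the polynomials of degree at most $n-1$. Hence $\mathsf P=\sum_k\tilde w_k\mathsf b_k$ for unique numbers $\tilde w_k$. To obtain $w_k$, set to zero those with $|k/n-\tau|>n^{-1/3}$ and rescale the rest to sum to one.

\medskip
Let $\bar h=(NT)^{-1/(d+6)}$ and $J=\lceil\bar h^{-4/5}\rceil$. Write $\|g\|_{C^3}$ for the largest supremum norm of the partial derivatives of $g$ of orders $0$ to $3$. Fix a cube with $\X$ in its interior. Let $\mathcal G$ be the set of trigonometric polynomials on this cube that have degree at most $J$ in each coordinate and satisfy $\int_\X g=0$ and $\|g\|_{C^3}\le\log T$. With $\rho_p(u)=(p-\one\{u\le0\})u$, the estimator is computed in three steps.

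\medskip\noindent\textbf{Step 1 (pilot).} For $j=1,2,3$, let
\[
\tilde q_j\in\argmin_{g\in\mathcal G}\sum_{i=1}^N\sum_{k=1}^nw_kL_{ijk}(g),\qquad
L_{ijk}(g)=\min_{\lambda\in\mathbb R}\sum_{t\in I_{j+2}}\rho_{k/(n+1)}\big(Y_{it}-g(X_{it})-\lambda\big).
\]

\noindent\textbf{Step 2 (individual effects).} Let $\hat\lambda_{ijk}$ be the $k$th smallest of the residuals $Y_{it}-\tilde q_j(X_{it})$ over the first $n$ periods of $I_{j+1}$.

\medskip\noindent\textbf{Step 3 (local fit).} With $K_{it}=K((X_{it}-x)/h)$, let
\begin{equation}\label{est}
(\hat\eta(x),\hat\beta(x))\in\argmin_{\eta,\beta}\sum_{j=1}^3\sum_{i=1}^N\sum_{t\in I_j}K_{it}\sum_{k=1}^nw_k\,\rho_\tau\big(Y_{it}-\hat\lambda_{ijk}-\eta-(X_{it}-x)'\beta\big).
\end{equation}

Any measurable choice of global minimizers may be used. With simple weights, Step 1 is a series quantile regression with fixed effects over a convex set, Step 2 takes a sample quantile, and Step 3 is a weighted quantile regression with $d+1$ parameters. Corrected weights can be negative, so their criteria need not be convex.

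The \emph{oracle estimator} $\hat\beta^o(x)$ is defined by \eqref{est} with every $\hat\lambda_{ijk}$ replaced by $\lambda_i$.

\section{Asymptotic Results}

Limits are taken as $T\to\infty$. The point $x\in\X$ may depend on $T$, so that interior and boundary points are treated together. Let $W(v)=(1,v')'$ and $\mathcal B=\{v\in\operatorname{supp}K:x+hv\in\X\}$. In the notation of Chen (2019), with all integrals over $\mathcal B$, put
\[
c_0=\int K(v)dv,\qquad \mathcal C_1=\int vK(v)dv,\qquad \tilde v=v-\mathcal C_1/c_0,\qquad \mathcal C=\int\tilde v\tilde v'K(v)dv,
\]
\[
\Omega=\mathcal C^{-1}\Big[\int\tilde v\tilde v'K^2(v)dv\Big]\mathcal C^{-1},\qquad
B^{(1)}=\tfrac12\,\mathcal C^{-1}\int v'\ddot q(x)v\;\tilde vK(v)dv .
\]
Finally, let $\bar f(z)=N^{-1}\sum_if_{X,i}(z)f_{u,i}(0|z)$ and $\sigma_N(x)=N^{-1}\sum_if_{X,i}(x)/\bar f(x)^2$.

\subsection{Oracle Equivalence and Asymptotic Distribution}

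Below, $c_1,M,\varepsilon_0,A$ and $\kappa$ are positive constants that do not depend on $i$, $N$ or $T$.
\begin{enumerate}
\item[(A1)] $\X$ is compact, and each of its points is the vertex of a congruent copy, contained in $\X$, of a fixed bounded solid cone. The function $q$ extends to $\mathbb R^d$ with $\|q\|_{C^3}\le M$.
\item[(A2)] The pairs $(X_{it},u_{it})$ are mutually independent, and their distribution does not depend on $t$.
\item[(A3)] On $\X$ we have $c_1\le f_{X,i}\le M$ and $f_{u,i}(0|\cdot)\ge c_1$. The functions $f_{X,i}$ and $f_{u,i}(u|\cdot)$, $|u|\le\varepsilon_0$, are $M$-Lipschitz on $\X$.
\item[(A4)] For an integer $s\ge2$ and some $\gamma\in[0,1]$, the derivatives $F_i^{(r)}=\partial^rF_i/\partial u^r$, $0\le r\le s$, exist for $|u|\le\varepsilon_0$ and satisfy
\[
|F_i^{(r)}(u|z)|\le M,\qquad |F_i^{(r)}(u|z)-F_i^{(r)}(u|\tilde z)|\le M\|z-\tilde z\|^\gamma\qquad(z,\tilde z\in\X).
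\]
\item[(A5)] $K$ is a bounded probability density with bounded support, and its moments of orders one and three vanish. The eigenvalues of $\int_{\mathcal B}WW'K\,dv$ are bounded away from zero.
\item[(A6)] $N\le T^A$, $NTh^d\ge T^\kappa$ and $NTh^{d+6}\le M$.
\end{enumerate}

\noindent\textbf{Remark 1.1:} For $\gamma=0$, the second inequality in (A4) follows from the first after doubling $M$. Thus $(s,\gamma)=(2,0)$ is the smoothness assumed in Theorem 1 of Chen (2019). We have added the cone condition, which holds for convex bodies and for compact sets with Lipschitz boundary. We have also made explicit that $K$ is bounded and nonnegative. The errors need no moments and the $\lambda_i$ need no bound.

\medskip
Put $\kappa_0=\min\{\kappa/6,\,1/(3d+18)\}$.

\begin{thm}\label{thm1}
Let (A1)--(A6) hold. Use either simple weights, with $s=2$, or corrected weights with $\nu^2<\kappa_0/60$.

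(i) We have
\[
\hat\beta(x)-\hat\beta^o(x)=O_P\big(\omega^sh^{\gamma-1}+\omega^{s-1}h\big)+o_P\big((NTh^{d+2})^{-1/2}\big).
\]

(ii) If
\begin{equation}\label{cond}
NTh^{d+2\gamma}\omega^{2s}\to0,
\end{equation}
then $\sqrt{NTh^{d+2}}\,[\hat\beta(x)-\hat\beta^o(x)]=o_P(1)$.

(iii) If \eqref{cond} holds and $NTh^{d+6}\to0$, then
\[
\big[\tau(1-\tau)\sigma_N(x)\Omega\big]^{-1/2}\sqrt{NTh^{d+2}}\,\big[\hat\beta(x)-\beta(x)-hB^{(1)}\big]\overset{d}{\to}\mathcal N(0,I_d).
\]
At a fixed interior point, $B^{(1)}=0$ for large $T$. All three statements hold along any sequence of models that satisfy the assumptions with the same constants.
\end{thm}

\noindent\textbf{Remark 1.2:} For simple weights and $\gamma=0$, condition \eqref{cond} reads $Nh^d/T\to0$. It holds in particular whenever $N=O(T)$. The rate conditions of both theorems of Chen (2019), as listed in Remarks 1.3 and 2.1 there, imply those of part (iii). The variance and the smoothing bias are the same as in those theorems, while the boundary incidental-parameter bias of the LLSQR estimator is absent. Setting $h=\bar h$ in \eqref{cond} gives the last three rows of the table in Section 1.

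\medskip\noindent\textbf{Remark 1.3:} We do not require $Th^d\to\infty$. For example, $d=4$, $N=T^2$ and $h=\bar h$ satisfy \eqref{cond} with simple weights and $\gamma=0$, although $Th^d=T^{-1/5}$. In that case most individuals who appear in the window appear only once. A regression with individual intercepts fits those observations exactly and learns nothing from them about the slope.

\medskip\noindent\textbf{Remark 1.4:} The variance can be estimated from the residuals $\hat e_{itk}$ of \eqref{est}. With $\varrho=T^{-\kappa_0}$, let
\[
\hat f_X=\frac{\sum_{i,t}K_{it}}{c_0NTh^d},\qquad
\hat f=\frac{\sum_{i,t}K_{it}\sum_kw_k\one\{-\varrho/2<\hat e_{itk}\le\varrho/2\}}{c_0\varrho NTh^d}.
\]
The proof of Theorem \ref{thm1} shows that $\hat f_X/\hat f^2-\sigma_N(x)=o_P(1)$.

\subsection{The Minimax Rate}

Fix $\X$, $\tau$, $s$, $\gamma$ and $\varepsilon_0$. Let $\mathcal P$ be the class of all distributions of the panel that satisfy (A1)--(A4). We take $c_1$ small enough and $M$ large enough, depending only on these fixed quantities.

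\begin{thm}\label{thm2}
Let $x$ be a fixed interior point of $\X$, let $N\le T^A$, and define $r_{NT}$ and $N^*$ by \eqref{rate} and \eqref{Nstar}.

(i) Compute $\hat\beta(x)$ from the first $N'=\min\{N,\lceil N^*\rceil\}$ individuals. Use $h=(N'T)^{-1/(d+6)}$, a kernel satisfying (A5), and corrected weights with $\nu^2<1/[180(d+6)]$. Then
\[
\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{P\in\mathcal P}P\big[\|\hat\beta(x)-\beta(x)\|>Cr_{NT}\big]=0 .
\]

(ii) There is a constant $c>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{T\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal P}P\big[\|\tilde\beta-\beta(x)\|\ge cr_{NT}\big]\ge1/3 .
\]
\end{thm}

\noindent\textbf{Remark 2.1:} The two theorems separate three cases. If $N\ll N^*$, our estimator is equivalent to the oracle at the optimal bandwidth. If $N\asymp N^*$, it still has the oracle rate. If $N\gg N^*$, no estimator has that rate uniformly over $\mathcal P$. For $(s,\gamma)=(2,0)$ we have $N^*=T^{1+d/3}(\log T)^{2+d/3}$, so the range for simple weights misses only a logarithmic factor.

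\medskip\noindent\textbf{Remark 2.2:} In linear models with $s=2$, the cost of the incidental parameters is familiar as a bias of order $1/T$. For the nonparametric QPE this order is achievable, up to logarithms, only if $\gamma=1$. For $\gamma=0$ the cost is $(T\log T)^{-2/3}$, and no jackknife or other correction reduces it uniformly. The reason is that a change of height $(T\log T)^{-1}$ in $q$ can go undetected. A function with bounded third derivatives can make that change over a distance $(T\log T)^{-1/3}$, and the slope is the ratio of the two.

\section{Conclusion}

The severe limits on $N$ in the existing theory for model \eqref{model} are not intrinsic to the model. Once the individual effects are estimated globally, the admissible range of $N$ widens as $d$ grows, and its exact endpoint is $N^*$.

Our results are asymptotic, and we report no simulations. They concern one quantile level and use independence over time. The corrected weights serve to identify the exact rate, and we make no claim about their computational cost or their behavior in small samples. Serial dependence and data-driven bandwidths are not treated here.

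\appendix
\numberwithin{equation}{section}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm1}}

Throughout, $T$ is large. The constants $C,c>0$ depend only on the constants in the assumptions and on $\tau,\X,K,\phi,\nu$ and the cube. We write $O(T^{-\infty})$ for a term that is uniformly $O(T^{-l})$ for every $l$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $\X$. For a function of one variable, $\|H\|_{r,I}=\max_{0\le l\le r}\sup_I|H^{(l)}|$.

Normalize $\int_\X q=0$, which at most doubles $M$. Fix $\varepsilon\le\varepsilon_0/4$ such that $f_{u,i}(u|z)\ge c_1/2$ for $|u|\le4\varepsilon$. Put
\[
\delta=(NTh^d)^{-1/2},\quad \varrho=T^{-\kappa_0},\quad V=\sum_k|w_k|,\quad \bar V=V\log T,\quad \zeta=\omega^s+\bar V^2\bar h^{12/5}.
\]
By (A6), every $O(T^{-\infty})$ term is $o(\delta^2)$, and
\begin{equation}\label{rates}
h\le C\bar h,\qquad \bar h^3\le C\delta,\qquad \max\{\delta,\bar h,T^{-1/3}\}\le\varrho^3,\qquad \omega^s\le C/T .
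\end{equation}
Lemma \ref{weights} below and the restriction on $\nu$ give the first of the following relations. The other two then follow from \eqref{rates}:
\begin{equation}\label{rates2}
\bar V^2\varrho\to0,\qquad \zeta\le C\varrho^3,\qquad h\zeta=h\omega^s+o(\delta).
\end{equation}
Let $U_k$ be the $k$th order statistic of $n$ independent uniform variables. It has density $\mathsf b_k$. Hoeffding's inequality for the binomial distribution gives
\begin{equation}\label{hoeff}
P[|U_k-k/n|>y]\le2e^{-2ny^2}.
\end{equation}

\begin{lemma}\label{weights}
Simple weights have $V=1$, and corrected weights have $V\le CT^{30\nu^2}$. Let $I\subset(0,1)$ be a fixed closed interval with $\tau$ in its interior, and let $r\in\{s-1,s\}$. For every measurable $H:(0,1)\to[-1,1]$ that is $r$ times differentiable on $I$,
\[
\Big|\sum_kw_k\Ex H(U_k)-H(\tau)\Big|\le C\omega^r\|H\|_{r,I}+O(T^{-\infty}).
\]
\end{lemma}

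\begin{proof}
For simple weights, $r\le2$. The claim follows from Taylor's theorem, \eqref{hoeff}, and the bound $|\Ex U_k-\tau|+\Ex(U_k-\tau)^2\le C/n$ at $k=\lceil\tau n\rceil$.

Consider corrected weights. The function $\phi$ integrates to one and all its higher moments vanish. Integrating by parts $l$ times in the Fourier inversion formula gives
\begin{equation}\label{phi}
|\phi^{(j)}(y)|\le C_l\,2^j(1+|y|)^{-l}\qquad\text{for all }j,l\ge0 .
\end{equation}

We first derive a formula for $\tilde w_k$. Put $\bar n=n-1$. For $z\in\{0,1\}^{\bar n}$ and $y\in[0,1]$, let $\pi_j(z,y)$ be the average of $\prod_{l\in S}(z_l-y)$ over all subsets $S$ of size $j$. If $Z$ has independent Bernoulli$(p)$ coordinates, then $\Ex\pi_j(Z,y)=(p-y)^j$. So both sides of
\begin{equation}\label{wformula}
n\,\tilde w_{1+\sum_lz_l}=\sum_{j=0}^{\bar n}\frac{\mathsf P^{(j)}(y)}{j!}\,\pi_j(z,y)
\end{equation}
are functions of $\sum_lz_l$ whose expectation at $z=Z$ is $\mathsf P(p)$ for every $p$. Since the $\mathsf b_k$ are linearly independent, \eqref{wformula} holds for every $z$ and $y$.

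Now take $z$ with $k-1$ ones and $y=y_k=(k-1)/\bar n$, so that $\sum_l(z_l-y)=0$. For complex $\theta$ and real $a$ we have $|1+\theta a|^2\le\exp(2a\operatorname{Re}\theta+a^2|\theta|^2)$. Hence
\[
\Big|\sum_j\binom{\bar n}{j}\pi_j\theta^j\Big|=\prod_l|1+\theta(z_l-y)|\le e^{\bar n|\theta|^2/2}.
\]
Cauchy's estimate on the circle $|\theta|^2=j/\bar n$, together with $\binom{\bar n}{j}\ge(\bar n/j)^j$ and $j^j\le e^jj!$, yields
\[
|\pi_j|\le(ej/\bar n)^{j/2}\le e^j\bar n^{-j/2}\sqrt{j!}\,.
\]

By \eqref{phi}, $|\mathsf P^{(j)}-\phi_\omega^{(j)}|\le C\omega^{-1}(2/\omega)^n/(n-j)!$ on $[0,1]$. Since also $|\pi_j|\le1$, replacing $\mathsf P$ by $\phi_\omega$ in \eqref{wformula} changes the sum by at most $C\omega^{-1}(4/\omega)^n/n!=O(T^{-\infty})$. The Cauchy--Schwarz inequality gives $\sum_ja^j/\sqrt{j!}\le\sqrt2e^{a^2}$ for $a\geq0$. Apply this with $a=2e/(\omega\sqrt{\bar n})$, and note that $4e^2<30$. For every $l$ we obtain
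\[
|\tilde w_k|\le C_l\,n^{30\nu^2}(n\omega)^{-1}\big(1+|y_k-\tau|/\omega\big)^{-l}+O(T^{-\infty}).
\]
Thus $\sum_k|\tilde w_k|\le Cn^{30\nu^2}$, and the discarded coefficients have total absolute value $O(T^{-\infty})$.

Finally, $\sum_k\tilde w_k\Ex H(U_k)=\int_0^1H\mathsf P=\int_IH\phi_\omega+O(T^{-\infty})$. Taking $H=1$ shows that the rescaling factor is $1+O(T^{-\infty})$. For general $H$, expand to order $r-1$ at $\tau$. By the vanishing moments of $\phi$ and \eqref{phi}, the polynomial part integrates to $H(\tau)+O(T^{-\infty})\|H\|_{r,I}$. The remainder contributes at most $C\omega^r\|H\|_{r,I}$.
\end{proof}

From now on, $k$ ranges only over ranks with $|k/n-\tau|\le n^{-1/3}$. The next lemma describes the order statistics of residuals computed from a fixed function $q+\Delta$.

\begin{lemma}\label{order}
Let $\Delta$ be nonrandom with $\|\Delta\|_\infty\le\varepsilon$. Let $b_i$ be the $\tau$-quantile of $u_{it}-\Delta(X_{it})$, and let $\xi_k$ be the $k$th order statistic of $n$ independent copies of this variable. Let $\Gamma:\mathbb R\to[-1,1]$ be measurable, and put $I_0=[-2\varepsilon,2\varepsilon]$.

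(a) $|b_i|\le\min\{\varepsilon,C\|\Delta\|_2\}$, and $P[|\xi_k-b_i|>CT^{-1/3}]=O(T^{-\infty})$.

(b) For $r\in\{s-1,s\}$, $|\sum_kw_k\Ex\Gamma(\xi_k)-\Gamma(b_i)|\le C\omega^r\|\Gamma\|_{r,I_0}+O(T^{-\infty})$.

(c) If $\|\Gamma\|_{1,I_0}\le1$, then $\Gamma(\xi_k)-\Ex\Gamma(\xi_k)$ is sub-Gaussian with variance proxy $C/T$.
\end{lemma}

\begin{proof}
The variable has distribution function $G(y)=\Ex F_i(y+\Delta(X_{it})|X_{it})$. On $I_0$, $G$ has $s$ bounded derivatives and $G'\ge c_1/2$. Moreover $G(-\varepsilon)\le\tau\le G(\varepsilon)$ and $|G(0)-\tau|\le C\|\Delta\|_2$. This gives the bound on $b_i$.

It also shows that the quantile function $G^{-1}$ maps $I=[\tau-c_1\varepsilon/4,\tau+c_1\varepsilon/4]$ into $I_0$, with $\|G^{-1}\|_{s,I}\le C$. Since $\xi_k$ is distributed as $G^{-1}(U_k)$, \eqref{hoeff} completes (a). For (b), apply Lemma \ref{weights} to $H=\Gamma\circ G^{-1}$, which satisfies $\|H\|_{r,I}\le C\|\Gamma\|_{r,I_0}$ by the chain rule. In (c), $H$ is bounded everywhere and Lipschitz on $I$. Hence $|H(y)-H(k/n)|\le C|y-k/n|$ for all $y\in(0,1)$, and \eqref{hoeff} applies again.
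\end{proof}

\begin{lemma}\label{pilot}
With probability tending to one, $\|\tilde q_j-q\|_\infty\le\varepsilon$ and $\|\tilde q_j-q\|_2\le C\zeta$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Fix $j$. The error $\tilde\Delta=\tilde q_j-q$ minimizes, over $\mathcal G-q$,
\[
D(\Delta)=\frac1{N(n+1)}\sum_{i,k}w_k\big[L_{ijk}(q+\Delta)-L_{ijk}(q)\big].
\]
The minimum that defines $L_{ijk}$ is attained at the $k$th smallest residual. It equals $k/(n+1)$ times the sum of all residuals, minus the sum of the $k$ smallest. Let $\mathsf R_{it}(\alpha)$ be the rank of $u_{it}-\alpha\Delta(X_{it})$ among $t\in I_{j+2}$, with ties broken by $t$. Differentiating in $\alpha$ gives
\begin{equation}\label{rank}
L_{ijk}(q+\Delta)-L_{ijk}(q)=\int_0^1\sum_{t\in I_{j+2}}\Delta(X_{it})\Big[\one\{\mathsf R_{it}(\alpha)\le k\}-\frac k{n+1}\Big]d\alpha .
\end{equation}

\noindent\textbf{Step 1 (The sieve).} Multiply $q$ by a smooth cutoff that equals one on $\X$ and is supported inside the cube, and extend the product periodically. Take its de la Vall\'ee Poussin mean of degree at most $J$. This operator is bounded in the supremum norm and commutes with differentiation. By Jackson's theorem, its error on bounded subsets of $C^3$ is $O(J^{-3})$. After centering over $\X$, we obtain $\Delta^*\in\mathcal G-q$ with $\|\Delta^*\|_\infty\le CJ^{-3}\le C\bar h^{12/5}$.

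Every $\Delta\in\mathcal G-q$ has $\|\Delta\|_{C^3}\le2\log T$. Shrink the cone at $z\in\X$ by a factor $y\le1$, and compare $\Delta$ on it with its quadratic Taylor polynomial at $z$. Equivalence of norms on quadratic polynomials gives $|\Delta(z)|\le C(y^{-d/2}\|\Delta\|_2+y^3\log T)$. With $y=\min\{1,\|\Delta\|_2^{2/(d+6)}\}$ and the bound $\|\Delta\|_\infty\le2\log T$, this yields
\begin{equation}\label{interp}
\|\Delta\|_\infty\le C\|\Delta\|_2^{6/(d+6)}\log T .
\end{equation}

\noindent\textbf{Step 2 (The mean near zero).} Let $\int_\X\Delta=0$ and $\|\Delta\|_\infty\le\varepsilon$. Almost surely, an observation has rank at most $k$ exactly when it lies below the $k$th order statistic of the other $n$. That order statistic is independent of the observation. Let $b_i(\alpha)$ be the quantile in Lemma \ref{order} for $\alpha\Delta$, and put $y_{i\alpha}=b_i(\alpha)+\alpha\Delta(X_{it})$. Lemma \ref{weights} with $H(y)=y$ gives $\sum_kw_kk/(n+1)=\tau+O(\omega^s)$. Hence, by \eqref{rank} and Lemma \ref{order}(b),
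\[
\Ex D(\Delta)=\frac1N\sum_i\int_0^1\Ex\big\{\Delta(X_{it})[F_i(y_{i\alpha}|X_{it})-\tau]\big\}d\alpha+O(\omega^s\|\Delta\|_2).
\]
The term in square brackets has mean zero by the definition of $b_i(\alpha)$. The integrand therefore equals $\alpha^{-1}\Ex\{y_{i\alpha}[F_i(y_{i\alpha}|X_{it})-\tau]\}$. Since $|y_{i\alpha}|\le2\varepsilon$, this lies between two positive constant multiples of
\[
\alpha^{-1}\|b_i(\alpha)+\alpha\Delta\|_2^2=\alpha^{-1}b_i(\alpha)^2\operatorname{vol}(\X)+\alpha\|\Delta\|_2^2 .
\]
Using $|b_i(\alpha)|\le C\alpha\|\Delta\|_2$, we conclude that
\begin{equation}\label{curv}
c\|\Delta\|_2^2-C\omega^s\|\Delta\|_2\le\Ex D(\Delta)\le C\|\Delta\|_2^2+C\omega^s\|\Delta\|_2 .
\end{equation}

\noindent\textbf{Step 3 (The mean away from zero).} Let $D_0$ be the criterion with simple weights. It is convex, vanishes at zero, and satisfies \eqref{curv} with $1/n$ in place of $\omega^s$. Take $\Delta\in\mathcal G-q$ with $\|\Delta\|_\infty>\varepsilon$, and put $\alpha=\varepsilon/\|\Delta\|_\infty\ge\varepsilon/(2\log T)$. Then
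\[
\Ex D_0(\Delta)\ge\alpha^{-1}\Ex D_0(\alpha\Delta)\ge c\alpha\|\Delta\|_2^2-C\|\Delta\|_2/T .
\]
Replacing $k$ by $k_0=\lceil\tau n\rceil$ changes \eqref{rank} by at most $2|k-k_0|\|\Delta\|_\infty$. So $|D-D_0|\le C\bar VT^{-1/3}=o(\varrho^2)$ on $\mathcal G-q$. Bounding $\|\Delta\|_2$ from below by \eqref{interp}, we get
\begin{equation}\label{far}
\Ex D(\Delta)\ge c(\log T)^{-(d+9)/3}\qquad\text{whenever }\Delta\in\mathcal G-q,\ \|\Delta\|_\infty>\varepsilon .
\end{equation}

\noindent\textbf{Step 4 (Fluctuations).} Single out one observation. The $k$ lowest residuals always consist of the $k-1$ lowest among the other observations, plus one more. Changing that observation therefore changes \eqref{rank} by at most $4\|\Delta\|_\infty$. The bounded differences inequality (McDiarmid 1989) gives
\[
P\big[|D(\Delta)-\Ex D(\Delta)|>y\big]\le2\exp\Big(-\frac{N(n+1)y^2}{8V^2\|\Delta\|_\infty^2}\Big).
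\]
The set $\mathcal G$ is bounded by $\log T$ and lies in a space of dimension $(2J+1)^d$. It thus has a $(NT)^{-1}$-net in the supremum norm of log-cardinality at most $CJ^d\log T$. Also, $D$ is $V$-Lipschitz in that norm. Put $\mu=(J^d/(NT))^{1/2}\asymp\bar h^{3+d/10}$. A union bound shows that, with probability tending to one,
\begin{equation}\label{fluct}
|D(\Delta)-\Ex D(\Delta)|\le C\bar V(\mu\|\Delta\|_\infty+\mu^2)\qquad\text{for all }\Delta\in\mathcal G-q .
\end{equation}

\noindent\textbf{Step 5 (The rate).} On this event, both $D(\Delta^*)$ and the right side of \eqref{fluct} are $o(\varrho^2)$. Since $D(\tilde\Delta)\le D(\Delta^*)$, \eqref{far} forces $\|\tilde\Delta\|_\infty\le\varepsilon$. Now \eqref{interp}, \eqref{curv} and \eqref{fluct} give
\[
c\|\tilde\Delta\|_2^2\le\omega^s\|\tilde\Delta\|_2+J^{-6}+\omega^sJ^{-3}+\bar V^2\big(\mu\|\tilde\Delta\|_2^{6/(d+6)}+\mu J^{-3}+\mu^2\big).
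\]
It follows that $\|\tilde\Delta\|_2\le C\omega^s+C\bar V^2(J^{-3}+\mu^{(d+6)/(2d+6)})$. The last power of $\mu$ is of the order of $\bar h$ raised to
\[
\frac{(d+30)(d+6)}{20(d+3)}=\frac{12}5+\frac{(d-6)^2}{20(d+3)}\ge\frac{12}5 .\qedhere
\]
\end{proof}

We turn to the local fit. Reparametrize by $\vartheta=(\vartheta_0,\vartheta_1')'$, where $\vartheta_0=\eta-q(x)$ and $\vartheta_1=h[\beta-\beta(x)]$. Put $v_{it}=(X_{it}-x)/h$, $W_{it}=W(v_{it})$, $\xi_{ijk}=\hat\lambda_{ijk}-\lambda_i$, and
\[
m(v)=q(x+hv)-q(x)-hv'\beta(x),\qquad y_\vartheta(v)=\vartheta'W(v)-m(v).
\]
In the following sums, $j$ is the fold that contains $t$. The normalized criterion \eqref{est}, its score, and the score at the true errors are
\begin{align*}
S(\vartheta)&=\delta^2\sum_{i,t}K_{it}\sum_kw_k\,\rho_\tau\big(u_{it}-\xi_{ijk}-y_\vartheta(v_{it})\big),\\
\Psi(\vartheta)&=\delta^2\sum_{i,t}K_{it}W_{it}\sum_kw_k\big[\one\{u_{it}\le\xi_{ijk}+y_\vartheta(v_{it})\}-\tau\big],\\
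\Psi_*&=\delta^2\sum_{i,t}K_{it}W_{it}\big[\one\{u_{it}\le0\}-\tau\big].
\end{align*}
A variance calculation gives $\Psi_*=O_P(\delta)$. Let $\Ex_j$ denote expectation given the data in $I_{j+2}$, which determine $\tilde q_j$. Define $\bar F_{ij}(y|z)=\sum_kw_k\Ex_jF_i(\xi_{ijk}+y|z)$ and
\[
\bar\Psi(\vartheta)=\frac1{3N}\sum_{i,j}\int_{\mathcal B}K(v)W(v)f_{X,i}(x+hv)\big[\bar F_{ij}(y_\vartheta(v)|x+hv)-\tau\big]dv .
\]
When $\tilde q_j$ satisfies the bounds of Lemma \ref{pilot}, Lemma \ref{order} applies under $\Ex_j$ with $\Delta=\tilde q_j-q$. We denote the corresponding quantile by $b_{ij}$. By part (a) and \eqref{rates2}, outside an event of conditional probability $O(T^{-\infty})$,
\begin{equation}\label{xi}
\max_i|b_{ij}|\le C\zeta,\qquad \max_{i,k}|\xi_{ijk}|\le C\varrho^3 .
\end{equation}

\begin{lemma}\label{stoch}
$\sup_{\|\vartheta\|\le\varrho}\|\Psi(\vartheta)-\Psi_*-\bar\Psi(\vartheta)\|=o_P(\delta)$.
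\end{lemma}

\begin{proof}
Fix $j$ and condition on data in $I_{j+2}$ for which $\tilde q_j$ satisfies the bounds of Lemma \ref{pilot}. Let $\mathsf K$ be the positive or the negative part of a coordinate of $KW$, and put
\[
Z_k(\vartheta)=\delta^2\sum_i\sum_{t\in I_j}\mathsf K(v_{it})\big[\one\{u_{it}\le\xi_{ijk}+y_\vartheta(v_{it})\}-\one\{u_{it}\le0\}\big].
\]
Fix $k$, a point $\|\vartheta\|\le2\varrho$, and any $l>0$.

First condition also on the data in $I_{j+1}$, and suppose \eqref{xi} holds. The summands are then independent and bounded, with second moments at most $Ch^d\varrho$. By Bernstein's inequality, with probability at least $1-T^{-l}$, $Z_k(\vartheta)$ is within $C_l(\delta\sqrt{\varrho\log T}+\delta^2\log T)$ of its conditional mean. That mean is $(3N)^{-1}\sum_i\Gamma_i(\xi_{ijk})$, where
\[
\Gamma_i(\xi)=\int_{\mathcal B}\mathsf K(v)f_{X,i}(x+hv)\big[F_i(\xi+y_\vartheta(v)|x+hv)-\tau\big]dv .
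\]
The $\Gamma_i$ are uniformly bounded, and $\|\Gamma_i\|_{1,I_0}\le C$. Under $\Ex_j$, the $\xi_{ijk}$ are independent across $i$. By Lemma \ref{order}(c), with probability at least $1-T^{-l}$, the conditional mean is within
\[
C_l\sqrt{\log T/(NT)}=C_l\,\delta\sqrt{h^d\log T}
\]
of $\Ex_jZ_k(\vartheta)$. By \eqref{rates}, the two bounds together give
\begin{equation}\label{Zbound}
|Z_k(\vartheta)-\Ex_jZ_k(\vartheta)|\le C\delta\sqrt\varrho\,\log T .
\end{equation}

The lattice of mesh $\delta^2$ has polynomially many points in the ball of radius $2\varrho$. Taking $l$ large, we obtain \eqref{Zbound} at all these points and all $k$, with probability tending to one. For any $\|\vartheta\|\le\varrho$, round $\vartheta$ to the lattice and shift the intercept by $\pm C\delta^2$. This gives lattice points $\vartheta^\pm$ with $y_{\vartheta^-}\le y_\vartheta\le y_{\vartheta^+}$ on $\mathcal B$. Since $\mathsf K\ge0$, the values of $Z_k$ and of $\Ex_jZ_k$ are ordered in the same way. By \eqref{xi}, $\Ex_jZ_k(\vartheta^+)-\Ex_jZ_k(\vartheta^-)\le C\delta^2$. Hence \eqref{Zbound} holds uniformly over $\|\vartheta\|\le\varrho$.

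Multiply by $w_k$ and sum over $k$, the parts $\mathsf K$ and the three folds. The total error is at most $C\delta\bar V\sqrt\varrho=o(\delta)$.
\end{proof}

The next lemma shows that most of the error from the first two steps goes into the intercept. Let $\iota=(1,0,\dots,0)'$ and
\[
\mathcal H=\int_{\mathcal B}KWW'\bar f(x+hv)dv,\qquad \mathcal M=\int_{\mathcal B}KW\,m(v)\bar f(x+hv)dv .
\]
The eigenvalues of $\mathcal H$ lie in $[c,C]$, and $\mathcal M=O(h^2)$.

\begin{lemma}\label{drift}
On the event of Lemma \ref{pilot}, uniformly over $\|\vartheta\|\le\varrho$,
\[
\bar\Psi(\vartheta)=\mathcal H[\vartheta+\chi(\vartheta)\iota]-\mathcal M+O(\mathcal R(\vartheta))+O(T^{-\infty}),
\]
where $\chi$ is a scalar with $|\chi(\vartheta)|\le C(\zeta+\vartheta_0^2)$, and
\[
\mathcal R(\vartheta)=h\zeta+\omega^sh^\gamma+\min\{h|\vartheta_0|,\vartheta_0^2\}+(\|\vartheta_1\|+h^2)(\omega^{s-1}+\zeta+\|\vartheta\|+h^2).
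\]
\end{lemma}

\begin{proof}
Write $\bar F_{ij}(y|z)-\tau=f_{u,i}(0|z)y+R_{ij}(y,z)$. The linear term contributes exactly $\mathcal H\vartheta-\mathcal M$ to $\bar\Psi$. The remainder is the sum of
\begin{gather*}
R^{(1)}=\int_0^y[f_{u,i}(u|z)-f_{u,i}(0|z)]du,\qquad R^{(2)}=\int_y^{y+b_{ij}}f_{u,i}(u|z)du,\\
R^{(3)}=\bar F_{ij}(y|z)-F_i(b_{ij}+y|z).
\end{gather*}
Let $|y|,|\tilde y|\le\varepsilon$ and $\|z-x\|\le Ch$. Up to constant factors and $O(T^{-\infty})$ terms, we have the bounds
\[
\begin{array}{c|ccc}
 & |R(y,z)| & |R(y,z)-R(y,x)| & |R(y,z)-R(\tilde y,z)|\\ \hline
R^{(1)} & y^2 & \min\{h|y|,y^2\} & (|y|+|\tilde y|)\,|y-\tilde y|\\
R^{(2)} & \zeta & h\zeta & \zeta\,|y-\tilde y|\\
R^{(3)} & \omega^s & \omega^sh^\gamma & \omega^{s-1}|y-\tilde y|
\end{array}
\]
The first two rows follow from (A3), (A4) and $|b_{ij}|\le C\zeta$. The third row is Lemma \ref{order}(b), applied in turn to
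\[
F_i(\cdot+y|z),\qquad F_i(\cdot+y|z)-F_i(\cdot+y|x),\qquad F_i(\cdot+y|z)-F_i(\cdot+\tilde y|z),
\]
with $r=s$, $r=s$ and $r=s-1$.

On $\mathcal B$ we have $|y_\vartheta(v)-\vartheta_0|\le C(\|\vartheta_1\|+h^2)$. Since $f_{X,i}$ is Lipschitz, these bounds give
\[
f_{X,i}(x+hv)R_{ij}(y_\vartheta(v),x+hv)=f_{X,i}(x)R_{ij}(\vartheta_0,x)+O(\mathcal R(\vartheta))+O(T^{-\infty}).
\]
Define $\chi$ by $\chi\bar f(x)=(3N)^{-1}\sum_{i,j}f_{X,i}(x)R_{ij}(\vartheta_0,x)$. The first column of the table gives the stated bound on $\chi$. Its contribution to $\bar\Psi$ is
\[
\chi\bar f(x)\int_{\mathcal B}KW\,dv=\chi\mathcal H\iota+O(h|\chi|),
\]
and $h|\chi|\le C\mathcal R(\vartheta)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}:}

\begin{proof}
Let $S^o$ and $\Psi^o$ be the criterion and score of the oracle, obtained by setting every $\xi_{ijk}$ to zero. Lemmas \ref{stoch} and \ref{drift} hold for them as well, with $\zeta$ and $\omega$ replaced by zero, because then $R^{(2)}=R^{(3)}=0$.

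\medskip\noindent\textbf{Step 1 (Localization).} The two lemmas imply that, uniformly over $\|\vartheta\|\le\varrho$,
\begin{equation}\label{crude}
\Psi(\vartheta)=\mathcal H\vartheta+o_P(\varrho),\qquad \Psi^o(\vartheta)=\mathcal H\vartheta+o_P(\varrho).
\end{equation}
Integrating along rays gives $S^o(\vartheta)-S^o(0)=\vartheta'\mathcal H\vartheta/2+o_P(\varrho^2)$ on this ball. Since $S^o$ is convex, $S^o(\vartheta)-S^o(0)\ge c\varrho\|\vartheta\|$ for all $\|\vartheta\|\ge\varrho$, with probability tending to one. By \eqref{xi},
\[
\sup_\vartheta|S(\vartheta)-S^o(\vartheta)|\le V\max_{i,j,k}|\xi_{ijk}|\cdot\delta^2\sum_{i,t}K_{it}=O_P(V\varrho^3)=o_P(\varrho^2).
\]
Hence, with probability tending to one, $S$ and $S^o$ have minimizers, and all of them lie in the ball of radius $\varrho$.

\medskip\noindent\textbf{Step 2 (First-order condition).} Given the regressors and the other two folds, the outcomes in a fold have a joint density. Almost surely, then, no $\vartheta$ makes a residual vanish at $d+2$ distinct pairs $(i,t)$ of that fold, whichever ranks $k$ are chosen. At a minimizer $\hat\vartheta$, the one-sided derivatives of $S$ in both directions of each coordinate are nonnegative. They differ from the corresponding coordinates of $\pm\Psi(\hat\vartheta)$ only through vanishing residuals. So $\|\Psi(\hat\vartheta)\|\le CV\delta^2=o(\delta)$. By Lemmas \ref{stoch} and \ref{drift},
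\begin{equation}\label{foc}
\hat\vartheta+\chi(\hat\vartheta)\iota=\mathcal H^{-1}(\mathcal M-\Psi_*)+O(\mathcal R(\hat\vartheta))+o_P(\delta).
\end{equation}

\noindent\textbf{Step 3 (Representation).} On the ball, $|\chi|+\mathcal R\le C(\zeta+h^2)+o(1)\|\vartheta\|$. Thus \eqref{foc} gives $\|\hat\vartheta\|=O_P(\zeta+\delta+h^2)$. Separating the cases $\zeta+\delta\le h^2$ and $\zeta+\delta>h^2$, we find
\[
\min\{h|\hat\vartheta_0|,\hat\vartheta_0^2\}=O_P(h\zeta+h\delta+h^4).
\]
Recall that $h^4=o(\delta)$ and $h\zeta=h\omega^s+o(\delta)$. It follows that
\[
\mathcal R(\hat\vartheta)=O_P(\omega^sh^\gamma)+o_P(\delta)+(\|\hat\vartheta_1\|+h^2)\,O_P(\omega^{s-1}+\zeta+\delta+h^2).
\]
The last $d$ coordinates of \eqref{foc} do not involve $\chi$, so they give $\|\hat\vartheta_1\|=O_P(h^2+\delta+\omega^sh^\gamma)$. Substitute this into the bound on $\mathcal R$. Writing $[\cdot]_1$ for the last $d$ coordinates, we arrive at
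\begin{equation}\label{bahadur}
h[\hat\beta(x)-\beta(x)]=[\mathcal H^{-1}(\mathcal M-\Psi_*)]_1+O_P(\omega^sh^\gamma+\omega^{s-1}h^2)+o_P(\delta).
\end{equation}
For the oracle, the same argument gives \eqref{bahadur} without the $O_P$ term. This proves (i).

Condition \eqref{cond} says that $\omega^sh^\gamma=o(\delta)$. Since $h^{s+1}\le C\delta$, it also gives
\[
\omega^{s-1}h^2=(\omega^sh)^{1-1/s}(h^{s+1})^{1/s}=o(\delta).
\]
This proves (ii).

\medskip\noindent\textbf{Step 4 (Normal limit).} We have $\mathcal H=\bar f(x)\int_{\mathcal B}KWW'dv+O(h)$. Block inversion gives $[\mathcal H^{-1}W(v)]_1=\bar f(x)^{-1}\mathcal C^{-1}\tilde v+O(h)$. Also $m(v)=h^2v'\ddot q(x)v/2+O(h^3)$. Therefore
\begin{multline}\label{lin}
[\mathcal H^{-1}(\mathcal M-\Psi_*)]_1=h^2B^{(1)}+O(h^3)+o_P(\delta)\\
+\frac{\delta^2\mathcal C^{-1}}{\bar f(x)}\sum_{i,t}K_{it}\Big(v_{it}-\frac{\mathcal C_1}{c_0}\Big)\big[\tau-\one\{u_{it}\le0\}\big].
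\end{multline}
After division by $\delta$, the last term is a sum of independent centered vectors, each bounded by $C\delta\to0$. Its covariance matrix is $\tau(1-\tau)\sigma_N(x)\Omega+O(h)$. This matrix is uniformly nonsingular by (A3), (A5) and the Cauchy--Schwarz inequality. When $NTh^{d+6}\to0$ we have $h^3=o(\delta)$, and Lindeberg's theorem proves (iii).

Finally, consider Remark 1.4. We have
\[
c_0\varrho\hat f=\iota'[\Psi(\hat\vartheta+\varrho\iota/2)-\Psi(\hat\vartheta-\varrho\iota/2)].
\]
Since $\hat\vartheta=o_P(\varrho)$, \eqref{crude} gives $\hat f=\bar f(x)+o_P(1)$. Chebyshev's inequality gives $\hat f_X=N^{-1}\sum_if_{X,i}(x)+o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We make Example 2 precise. Let $\varphi$ be the standard normal density, $z_\tau$ its $\tau$-quantile, and $p_0(y)=\varphi(y+z_\tau)$. Let $\Lambda$ be the smallest number such that
\[
\Lambda\ge\sqrt{2(A+1)(T+1)\log T}\qquad\text{and}\qquad\sin(\Lambda z_\tau)=0 .
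\]
Then $\Lambda^2\asymp T\log T$, and $\int p_0(y)\sin(\Lambda y)dy=-e^{-\Lambda^2/2}\sin(\Lambda z_\tau)=0$. Hence
\[
p_a(y)=p_0(y)[1+a\sin(\Lambda y)]
\]
is a positive density for $|a|\le1/2$.

Fix a smooth function $\psi$ supported in the unit ball of $\mathbb R^d$, with $\psi(0)=0$ and $\|\dot\psi(0)\|=1$. Put
\[
h_0=\Lambda^{-s/(3-\gamma)},\qquad \bar a=\Lambda h_0^3=\Lambda^{1-s}h_0^\gamma,\qquad a(z)=\bar a\,\psi\big((z-x)/h_0\big).
\]
Note that $\bar a\to0$. We define two models, indexed by $\pm$. In both, observations are independent and $X_{it}$ is uniform on $\X$. Given $X_{it}=z$, the variable $Y_{it}-\lambda_i$ has density $p_{\pm a(z)}$.

\begin{lemma}\label{member}
For large $T$ and all $\lambda_1,\dots,\lambda_N$, both models belong to $\mathcal P$. Their QPEs satisfy $\|\beta_+(x)-\beta_-(x)\|\ge h_0^2$.
\end{lemma}

\begin{proof}
The $\tau$-quantile of $p_a$ is $Q(a)/\Lambda$, where $y=Q(a)$ solves $\Theta_0(y)+a\Theta_1(y)=0$ with
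\[
\Theta_0(y)=\int_0^yp_0(v/\Lambda)dv,\qquad \Theta_1(y)=\int_{-\infty}^yp_0(v/\Lambda)\sin v\,dv .
\]
Two integrations by parts give $\Theta_1(0)=-p_0(0)+O(1/\Lambda)$. On $[-1,1]$, both functions and their first three derivatives are bounded uniformly in $\Lambda$, and $\Theta_0'\ge p_0(0)/2$. By the implicit function theorem, $Q$ has three uniformly bounded derivatives on a fixed neighborhood of zero. Moreover $Q(0)=0$ and $Q'(0)=-\Theta_1(0)/p_0(0)\to1$.

The two quantile functions are $q_\pm(z)=Q(\pm a(z))/\Lambda$. They satisfy
\[
\|q_\pm\|_{C^3}\le\frac{C\bar a}{\Lambda h_0^3}=C,\qquad
\|\beta_+(x)-\beta_-(x)\|=\frac{2Q'(0)\bar a}{\Lambda h_0}\ge h_0^2 .
\]

The error density is $f(u|z)=p_a(u+Q(a)/\Lambda)$, evaluated at $a=\pm a(z)$. In particular, $f(0|z)\ge p_0(0)/2$. For each $r\le s$ we have $|p_a^{(r)}|\le C(1+|a|\Lambda^r)$. Since $\bar a\Lambda^{s-1}\le1$, the derivatives $f^{(r)}$ in $u$ are bounded for $r\le s-1$. For these $r$, the derivative of $p_a^{(r)}(u+Q(a)/\Lambda)$ with respect to $a$ is at most $C\Lambda^r$ in absolute value. Hence
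\[
|f^{(r)}(u|z)-f^{(r)}(u|\tilde z)|\le C\Lambda^r\bar a\min\{1,\|z-\tilde z\|/h_0\}\le C\|z-\tilde z\|^\gamma .
\]
Integrating from $0$ to $u$ gives the same bound for the distribution function, so (A4) holds. For $r=0$, the middle expression gives the Lipschitz constant $C\bar a/h_0=C\Lambda h_0^2\le C\Lambda^{-1/3}$. Thus (A3) holds as well.
\end{proof}

\begin{lemma}\label{mix}
Draw the $\lambda_i$ independently from $\mathcal N(0,1)$, and let $P_\pm$ be the resulting distributions of the panel. Then the total variation distance between $P_+$ and $P_-$ tends to zero.
\end{lemma}

\begin{proof}
The regressors have the same distribution in both models. Given the regressors, the outcomes $y=(y_1,\dots,y_T)$ of individual $i$ have density
\[
\int\varphi(\lambda)\prod_tp_0(y_t-\lambda)\;\Pi_\pm(\Lambda\lambda)\,d\lambda,\qquad
\Pi_\pm(\theta)=\prod_t\big[1\pm a(X_{it})\sin(\Lambda y_t-\theta)\big].
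\]
The $\Pi_\pm$ are positive trigonometric polynomials, and $\Pi_-(\theta)=\Pi_+(\theta+\pi)$. They therefore have the same constant Fourier coefficient $\Pi_0>0$. By positivity, all their other coefficients have modulus at most $\Pi_0$.

The factor $\varphi(\lambda)\prod_tp_0(y_t-\lambda)$ equals a function $g(y)$ times a normal density in $\lambda$ with variance $1/(T+1)$. Integrating the Fourier series term by term shows that both densities differ from $g(y)\Pi_0$ by at most
\[
g(y)\Pi_0\cdot2\sum_{l\ge1}\exp\Big(-\frac{l^2\Lambda^2}{2(T+1)}\Big)\le g(y)\Pi_0\cdot CT^{-A-1}.
\]
The likelihood ratio of one individual is thus $1+O(T^{-A-1})$, uniformly in the data. Individuals are independent and $N\le T^A$, so the likelihood ratio of the panel is $1+O(1/T)$ uniformly.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}:}

\begin{proof}
(i) The subsample satisfies (A6) with $\kappa=6/(d+6)$, so $\kappa_0=1/(3d+18)$ and Theorem \ref{thm1} applies. Here $\delta=h^3$ and $h^2\asymp r_{NT}$. Because $N'\le\lceil N^*\rceil$, we have $\omega^s\le Ch^{3-\gamma}$. Hence $\omega^sh^\gamma\le Ch^3$ and $\omega^{s-1}h^2\le h(\omega^s+h^s)\le Ch^3$. Since $B^{(1)}=0$, \eqref{bahadur} and \eqref{lin} give $\hat\beta(x)-\beta(x)=O_P(h^2)$. This holds along every sequence in $\mathcal P$, which is the claim.

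(ii) Suppose two distributions are at total variation distance at most $1/4$, and their QPEs are at distance at least $2y$. Then any estimator errs by at least $y$ with probability at least $3/8$ under one of them. By Lemmas \ref{member} and \ref{mix}, this applies to $P_\pm$ with
\[
2y=h_0^2\asymp(T\log T)^{-s/(3-\gamma)}.
\]
Each $P_\pm$ is a mixture of members of $\mathcal P$ that share one QPE. The bound therefore holds for the supremum over $\mathcal P$.

For the other term of $r_{NT}$ we use the usual two-point construction. Take $\lambda_i=0$, uniform regressors, errors with density $p_0$, and $q_\pm(z)=\pm c\bar h^3\psi((z-x)/\bar h)$. For small $c$, both models lie in $\mathcal P$. Their Kullback--Leibler divergence is at most $Cc^2NT\bar h^{d+6}=Cc^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $c$ is small enough. Their QPEs differ by $2c\bar h^2=2c(NT)^{-2/(d+6)}$. Choosing, for each $T$, the construction with the larger separation proves (ii).
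\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Canay, I. A. (2011). A simple approach to quantile regression for panel data. \emph{Econometrics Journal} 14.

Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association} 83.

Chen, L. (2019). Nonparametric quantile regressions for panel data models with large $T$. arXiv:1911.01824.

Chen, L. and Y. Huo (2021). A simple estimator for quantile panel data models using smoothed quantile regressions. \emph{Econometrics Journal} 24.

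Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218.

Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{Journal of Econometrics} 193.

Horowitz, J. L. and S. Lee (2005). Nonparametric estimation of an additive quantile regression model. \emph{Journal of the American Statistical Association} 100.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Annals of Mathematical Statistics} 43.

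Jiao, J., K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170.

Khan, S. and E. Tamer (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics} 166.

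Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8.

Zhang, X., D. Wang, H. Lian and G. Li (2021). Nonparametric quantile regression for homogeneity pursuit in panel data models. arXiv:2105.01278.

\endgroup
\end{document}
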